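# Projected Source Conditions of Arbitrary Order: Optimal Rates for Finitely Smoothing Equations with Nonnegative Periodic Solutions

Claude

*Autonomous unpublished manuscript*

We consider equations $Tx=y$ in $L^2$ of the $d$-dimensional torus, where $\|Tx\|$ is equivalent to the $H^{-a}$-norm of $x$ and the solution is the projection of an $H^s$-function onto $\{0\le x\le b\}$, $b\le\infty$. We construct a regularization method that attains the unconstrained rate $\delta^{s/(s+a)}$ for every $s>0$, provided that the set on which the bounds are inactive satisfies a measure density condition. For the nonnegative cone, with no assumption on this set, we determine the exact order of the best possible worst-case error for all $a$, $s$, and $d$. It is $\delta^{\sigma/(\sigma+a)}$ with $\sigma=\min\{s,\max\{a,5/2\}\}$, multiplied by an explicit logarithmic factor in two borderline cases.

## 1. INTRODUCTION

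Let $T$ be a bounded linear operator between real Hilbert spaces $X$ and $Y$, and let $C\subset X$ be closed and convex. Suppose that the solution of

$$Tx=y,\qquad x\in C,$$

is to be recovered from data $y_\delta$ with $\|y-y_\delta\|\le\delta$. For $C=X$ the attainable accuracy is well understood. The condition $x\in R((T^*T)^\nu)$ permits the rate $O(\delta^{2\nu/(2\nu+1)})$. Tikhonov-regularization reaches this rate for $\nu\le1$, and other methods reach it for all $\nu>0$ (cf. [10]).

For the constrained problem, Neubauer [16] introduced conditions of the form

$$x\in R\big(P_C(T^*T)^\nu\big),\tag{1.1}$$

where $P_C$ is the metric projector onto $C$. For $\nu=1/2$ his results give the expected rate $O(\delta^{1/2})$. For $\nu=1$ he found that (1.1) is necessary, but not sufficient, for the rate $O(\alpha)$ of constrained Tikhonov-regularization, which corresponds to $O(\delta^{2/3})$. His sufficient conditions concern the geometry of $\partial C$ and were verified for flat and for smooth, positively curved boundaries. The cone of nonnegative functions in $L^2$, which is his motivating example, has no interior points at all.

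This leaves the question of how much information (1.1) carries for $\nu>1/2$. Is the loss of the classical rate due to the method or to the problem? We answer this question for the nonnegative cone on the torus and operators that smooth by $a$ derivatives. The role of $R((T^*T)^\nu)$ is then played by the Sobolev space $H^s$ with $s=2a\nu$.

In Section 2 we fix the setting. We also give an example in which (1.1) holds for all $\nu$, while constrained Tikhonov-regularization cannot do better than $\delta^{3/5}$. In Section 3 we introduce a method that alternates Tikhonov steps with local fits by truncated polynomials. In Section 4 we show that it attains the classical rate for *every* order of the source condition, if the inactive set satisfies a measure density condition (Theorem 4.2). Two-sided bounds are allowed there, and the inactive set need not be known.

In Section 5 we drop the density condition and determine the best possible worst-case error on the nonnegative cone (Theorem 5.1). The classical rate survives if and only if $s\le a$ or $s<5/2$. Beyond this range every method saturates. In particular, for convolution operators Neubauer's condition $x\in R(P_CT^*T)$ permits the uniform rate $O(\delta^{2/3})$ if and only if $a<5/4$.

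Projected source conditions with $\nu=1/2$ have been studied further in [6, 11], and, together with assumptions on the active set, in [8, 17]; see [7] for a survey on nonnegative solutions. Higher rates for convex penalties are derived in [13, 19] from variational inequalities for a dual solution, which are hypotheses of a different kind. To our knowledge, neither the optimal rates under (1.1) for $\nu>1/2$ nor a method attaining them was known for pointwise bounds.

These rates cannot be read off from the Sobolev smoothness of $x$, since taking positive parts preserves $H^s$ only for $s<3/2$ [4, 18]. Recovery beyond the Sobolev smoothness is known for univariate functions with separated singularities [1, 12]. No separation is assumed in Theorem 5.1.

We borrow three ideas. Alternating a linear step with a projection onto a nonconvex model is familiar from compressed sensing [2]. Local nonlinear fits are used for edge estimation in [9]. The quadratic variation argument in Lemma 4.4 comes from the theory of superposition operators [3, 4, 18].

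## 2. PROJECTED SOURCE SETS

Throughout, $X=L^2(\mathbb T^d)$ with $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The norm of $H^r$ is given by

$$\|x\|_r^2=\sum_{l\in\mathbb Z^d}\langle l\rangle^{2r}|\hat x(l)|^2,\qquad \langle l\rangle=(1+4\pi^2|l|^2)^{1/2}.$$

We always assume that, for some $a,m>0$,

$$\|x\|_{-a}\le m\|Tx\|\quad\text{for all }x\in X.\tag{2.1}$$

For lower bounds we also need

$$\|Tx\|\le m'\|x\|_{-a}\quad\text{for all }x\in X.\tag{2.2}$$

Both hold for convolution operators whose symbol has modulus comparable to $\langle l\rangle^{-a}$, and then $R((T^*T)^\nu)=H^{2a\nu}$. Condition (2.1) also holds for the Radon transform on the unit cube, with $a=(d-1)/2$ and $d\ge2$ (cf. [15]).

For $0<b\le\infty$ let $C=\{x\in X:0\le x\le b\}$. Then $P_C\xi=\Phi(\xi)$ pointwise, where $\Phi(r)=\min\{\max\{r,0\},b\}$. For $b=\infty$ this is the positive part $\xi_+$. The *inactive set* of a function $f$ is

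$$I(f)=\{t:0<f(t)<b\}.$$

Note that $I(\Phi(f))=I(f)$.

The letter $c$ denotes positive constants that may depend on the fixed parameters, but not on $\delta$, on the mesh size $h$ used below, or on the functions being estimated. We write $A\sim B$ if $A\le cB$ and $B\le cA$. Rates refer to $\delta\to0$.

**DEFINITION 2.1.** For $s>0$ and a fixed radius $\rho>0$, the *projected source set* is

$$M_s=\{P_C\xi:\|\xi\|_s\le\rho\}.$$

For $M\subset X$ we put

$$e(\delta,M)=\inf_{\mathcal R}\ \sup\{\|\mathcal R(y_\delta)-x\|:x\in M,\ \|Tx-y_\delta\|\le\delta\},$$

$$\omega(\delta,M)=\sup\{\|x-\tilde x\|:x,\tilde x\in M,\ \|T(x-\tilde x)\|\le\delta\},$$

where the infimum is taken over all maps $\mathcal R:Y\to X$.

As usual,

$$\tfrac12\,\omega(2\delta,M)\le e(\delta,M)\le\omega(2\delta,M).\tag{2.3}$$

For the first inequality, use the data $T(x+\tilde x)/2$. For the second, let $\mathcal R$ select any element of $M$ that is compatible with the data.

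We first record what the standard arguments give (cf. [10, 11, 16]).

**PROPOSITION 2.2.** (a) *With $r=\min\{s,a\}$ we have $\omega(\delta,M_s)\le c\delta^{r/(r+a)}$.*

(b) *Let (2.2) hold, and let $M$ contain all $x$ with $\|x\|_s\le\rho$ and $0<x<b$. Then $\omega(\delta,M)\ge c\delta^{s/(s+a)}$.*

*Proof.* (a) Let $f=P_C\xi-P_C\tilde\xi$ with $\|\xi\|_s,\|\tilde\xi\|_s\le\rho$. Then

$$\|f\|^2\le(f,\xi-\tilde\xi)\le2\rho\|f\|_{-r}\le2\rho\|f\|^{1-r/a}\|f\|_{-a}^{r/a},$$

and the assertion follows from (2.1).

(b) The two functions $\frac12\min\{\rho,b\}\,(1\pm\frac12\langle N\rangle^{-s}\cos2\pi Nt_1)$ belong to $M$. Their difference $f$ satisfies $\|f\|\sim N^{-s}$ and $\|Tf\|\le cN^{-s-a}$. Choose $N\sim\delta^{-1/(s+a)}$. ■

The upper bound in (a) stops improving at $\delta^{1/2}$. The next example shows that constrained Tikhonov-regularization can miss the rate $\delta^{2/3}$ even in a very regular situation.

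**EXAMPLE 2.3.** Let $d=1$, $b=\infty$, and $T=(1-d^2/dt^2)^{-1/2}$, so that $a=1$. The function $x(t)=(\sin2\pi t)_+$ satisfies (1.1) for all $\nu$. Let $x^\delta_{\alpha,C}$ minimize $\|Tz-y_\delta\|^2+\alpha\|z\|^2$ over $z\in C$. We claim that

$$\sup_{\|y_\delta-Tx\|\le\delta}\ \inf_{\alpha>0}\|x^\delta_{\alpha,C}-x\|\ge c\delta^{3/5}.$$

For odd $N\ge3$ put $w=N^{-3/2}x\cos2\pi Nt$ and $y_\delta=T(x+w)$. Integration by parts gives $\|Tw\|\le cN^{-5/2}$, so we may take $N\sim\delta^{-2/5}$. Since $x+w\ge0$, the unconstrained minimizer $(1+\alpha-\alpha\,d^2/dt^2)^{-1}(x+w)$ is nonnegative by the maximum principle. It therefore equals $x^\delta_{\alpha,C}$, and the error has the Fourier coefficients

$$\frac{\hat w(l)-\alpha\langle l\rangle^2\hat x(l)}{1+\alpha\langle l\rangle^2}.$$

For even $l$ we have $\hat x(l)=1/(\pi(1-l^2))$, while $\hat w(l)$ is purely imaginary. Moreover, $\hat x(N)=0$ and $\hat w(N)\ge N^{-3/2}/8$. If $\alpha\langle N\rangle^2\le1$, the coefficient with $l=N$ shows that the error is at least $cN^{-3/2}$. Otherwise the even $l>N$ give the same bound.

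## 3. TIKHONOV-REGULARIZATION WITH LOCAL FITTING

We fix an integer $k\ge2$ and a number $\theta\in(0,1/2]$. By $\mathcal P_k$ we denote the polynomials in $d$ variables of degree at most $k$. The mesh size $h$ is always of the form $2^{-j}$, $j\ge3$.

We divide $\mathbb T^d$ into a grid of cubes $Q$ of side $h$. The open cubes concentric with $Q$ of sides $2h$ and $4h$ are denoted by $Q'$ and $Q^*$. We use the scaled quantities

$$\mu(G)=h^{-d}|G|,\qquad [f]_G=\Big(\int_Gf^2\,d\mu\Big)^{1/2},\qquad [p]_\infty=\sup_{Q^*}|p|.$$

Thus $\mu(Q)=1$ and $h^d\sum_Q[f]_{Q^*}^2=4^d\|f\|^2$. A bar denotes the mean value over the cube $Q$ under consideration.

**DEFINITION 3.1.** Given $z\in X$, choose for each $Q$ a polynomial $p_Q\in\mathcal P_k$ with

$$[z-\Phi(p_Q)]_{Q^*}\le\inf_{p\in\mathcal P_k}[z-\Phi(p)]_{Q^*}+\delta.\tag{3.1}$$

We call $p_Q$ *accepted* if $\mu(I(p_Q)\cap Q^*)\ge\theta/4$. On $Q$ we define $\Pi z=\Phi(p_Q)$ if $p_Q$ is accepted, and $\Pi z=\overline{\Phi(p_Q)}$ otherwise. The regularized solutions are given by $x_0=0$ and

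$$z_n=x_n+(T^*T+\alpha)^{-1}T^*(y_\delta-Tx_n),\qquad x_{n+1}=\Pi z_n.\tag{3.2}$$

All $x_n$ lie in $C$. Each step requires one unconstrained Tikhonov problem and the independent problems (3.1). The latter are not convex, but their dimension is fixed.

Let $x=P_C\xi$. We call $Q$ *thin* if $\mu(I(x)\cap Q^*)<\theta$. The error will be estimated in terms of

$$E_h(\xi)^2=h^d\sum_Q\min_{q\in\mathcal P_k}[\xi-q]_{Q^*}^2,\qquad \tau_h(x)^2=h^d\sum_{Q\text{ thin}}[x-\bar x]_Q^2.$$

If $v$ is the Fourier sum of $\xi\in H^s$ over $\langle l\rangle\le1/h$, then

$$\|\xi-v\|\le h^s\|\xi\|_s,\qquad h^r\|v\|_r\le h^{\min\{s,r\}}\|\xi\|_s\quad(r\ge0).\tag{3.3}$$

Applying Poincaré's inequality to $v$ on each $Q^*$, we obtain

$$E_h(\xi)\le ch^{\min\{s,k+1\}}\|\xi\|_s.\tag{3.4}$$

This estimate is also valid for the degrees $0$ and $1$.

Put $\lambda(p)=\min\{[p]_\infty,[b-p]_\infty\}$. Here and below, terms containing $b$ are omitted if $b=\infty$. Clearly

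$$|\Phi(p)-\overline{\Phi(p)}|\le\lambda(p)\quad\text{on }Q.\tag{3.5}$$

The first lemma says that a polynomial with a large inactive set is either stably determined by its truncation or close to one of the bounds.

**LEMMA 3.2.** *There is a constant $c_1=c_1(d,k,\theta)$ such that the following holds for every measurable $G\subset Q^*$ with $\mu(G)\ge\theta/4$.*

(a) *If $q_1,q_2,q_3\in\mathcal P_k$, then $\min_i[q_i]_\infty\le c_1\,[\min_i|q_i|\,]_G$.*

(b) *If $p,q\in\mathcal P_k$ and $G\subset I(p)$, then*

$$\min\{[p-q]_\infty,\lambda(p)\}\le c_1[\Phi(p)-\Phi(q)]_{Q^*}.$$

*Proof.* The Remez inequality [5] states that

$$[q]_\infty\le(4d\,|Q^*|/|A|)^k\sup_A|q|$$

for $q\in\mathcal P_k$ and every $A\subset Q^*$ of positive measure. Hence, for a sufficiently large $c$, each set $\{t\in Q^*:c|q_i(t)|<[q_i]_\infty\}$ has $\mu$-measure at most $\theta/16$. After removing these three sets from $G$, a set of measure at least $\theta/16$ remains. Integration over it gives (a).

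On $I(p)$ we have $|\Phi(p)-\Phi(q)|\ge\min\{|p-q|,|p|,|b-p|\}$. Thus (b) follows from (a). ■

Let $\mathcal F_h$ be the set of functions $F$ that have the form $\Phi(p)-\Phi(q)$ on each cube $Q$, with $p,q\in\mathcal P_k$ depending on $Q$. We put

$$S(F)=\Big(h^d\sum_Q\sup_Q|F|^2\Big)^{1/2}\ge\|F\|.$$

**LEMMA 3.3.** *Let $x=P_C\xi$ and $z\in X$. Then $\Pi z-x=F+W$, where $F\in\mathcal F_h$ and*

$$S(F)\le c\big(\|z-x\|+E_h(\xi)+\delta\big),\qquad \|W\|\le c\big(E_h(\xi)+\tau_h(x)\big).$$

*The constant depends only on $d$, $k$, and $\theta$.*

*Proof.* Fix $Q$ and write $p=p_Q$. Let $q\in\mathcal P_k$ minimize $\varepsilon=[\xi-q]_{Q^*}$. Then $[x-\Phi(q)]_{Q^*}\le\varepsilon$, and (3.1) gives

$$D:=[\Phi(p)-\Phi(q)]_{Q^*}\le2[z-x]_{Q^*}+2\varepsilon+\delta.\tag{3.6}$$

Also $|\overline{\Phi(p)}-\overline{\Phi(q)}|\le D$ and $|\overline{\Phi(q)}-\bar x|\le\varepsilon$. We define $F$ and $W$ on $Q$ in three cases.

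*Case 1: $p$ is accepted and $[p-q]_\infty\le c_1D$.* Put $F=\Phi(p)-\Phi(q)$ and $W=\Phi(q)-x$. Then $|F|\le c_1D$ and $[W]_Q\le\varepsilon$.

Outside Case 1 we have

$$|\Pi z-\overline{\Phi(p)}|\le c_1D\quad\text{on }Q.\tag{3.7}$$

This is trivial if $p$ is not accepted. If $p$ is accepted, Lemma 3.2(b) gives $\lambda(p)\le c_1D$, and (3.5) applies.

*Case 2: Case 1 does not hold, and $\mu(I(q)\cap Q^*)\ge\theta/2$.* We claim that $\lambda(q)\le c_1D$. If $p$ is accepted, then $[p-q]_\infty>c_1D$, and the claim follows from Lemma 3.2(b) with $p$ and $q$ interchanged. If $p$ is not accepted, then $G=(I(q)\setminus I(p))\cap Q^*$ has measure at least $\theta/4$. On $G$ we have $\min\{|q|,|b-q|\}\le|\Phi(p)-\Phi(q)|$, so the claim follows from Lemma 3.2(a).

Put $F=\Pi z-\Phi(q)$ and $W=\Phi(q)-x$. By (3.5) and (3.7), $|F|\le(2c_1+1)D$. Again $[W]_Q\le\varepsilon$.

*Case 3: Case 1 does not hold, and $\mu(I(q)\cap Q^*)<\theta/2$.* Put $F=\Pi z-\bar x$ and $W=\bar x-x$. By (3.7), $|F|\le(c_1+1)D+\varepsilon$.

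If $Q$ is thin, $[W]_Q$ is one of the terms in $\tau_h(x)$. Otherwise $G=(I(\xi)\setminus I(q))\cap Q^*$ has measure at least $\theta/2$, and $\min\{|q|,|b-q|\}\le|\xi-q|$ on $G$. Lemma 3.2(a) then gives $\lambda(q)\le c_1\varepsilon$, and hence

$$[W]_Q\le[x-\overline{\Phi(q)}]_Q\le(1+c_1)\varepsilon.$$

Constants between $0$ and $b$ are fixed by $\Phi$, so $F\in\mathcal F_h$. The estimates follow by squaring, summing over $Q$, and using (3.6). ■

Next we show that the error operator of a Tikhonov step damps the elements of $\mathcal F_h$.

**LEMMA 3.4.** *Let $0<\beta\le1$ and $\alpha=(\beta h^a/m)^2$. Then*

$$\|\alpha(T^*T+\alpha)^{-1}F\|\le c\beta^{1/(2a+1)}S(F)\quad\text{for all }F\in\mathcal F_h,$$

*where $c$ depends only on $d$, $k$, and $a$.*

*Proof.* On a segment in $Q$ parallel to a coordinate axis, $F$ consists of at most $4k+1$ polynomial pieces of degree at most $k$. The total variation of $F1_Q$ along each line in this direction is therefore at most $c\sup_Q|F|$. For a translation $w$ in this direction it follows that

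$$\|(F1_Q)(\cdot+w)-F1_Q\|^2\le c|w|h^{d-1}\sup_Q|F|^2.$$

At each point at most two of these differences are nonzero. Summing over $Q$ and then over the coordinate directions, we get

$$\|F(\cdot+w)-F\|\le c(|w|/h)^{1/2}S(F)\quad\text{for all }w\in\mathbb R^d.$$

Let $g$ be the convolution of $F$ with a standard mollifier of radius $\eta\le h$. Then

$$\|F-g\|\le c(\eta/h)^{1/2}S(F),\qquad\|g\|_a\le c\eta^{-a}S(F).$$

For $u=\alpha(T^*T+\alpha)^{-1}g$, condition (2.1) yields

$$\|Tu\|^2+\alpha\|u\|^2=\alpha(g,u)\le\alpha m\|g\|_a\|Tu\|,$$

so that $\|u\|\le\frac12m\alpha^{1/2}\|g\|_a$. Since $\|\alpha(T^*T+\alpha)^{-1}\|\le1$, we obtain

$$\|\alpha(T^*T+\alpha)^{-1}F\|\le c\big((\eta/h)^{1/2}+\beta(h/\eta)^a\big)S(F).$$

Now take $\eta=\beta^{2/(2a+1)}h$. ■

**THEOREM 3.5.** *There are constants $\beta=\beta(d,k,\theta,a)>0$ and $c_0=c_0(d,k,\theta,a,m)$ with the following property. If $x=P_C\xi$ with $\xi\in X$, $\|Tx-y_\delta\|\le\delta$, and $\alpha=(\beta h^a/m)^2$, then*

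$$\|x_n-x\|\le c_0\big(2^{-n}\|x\|+\delta h^{-a}+E_h(\xi)+\tau_h(x)\big)\quad\text{for all }n\ge1.$$

*Proof.* Put $\Lambda=\delta h^{-a}+E_h(\xi)+\tau_h(x)$. By (3.2),

$$z_n-x=\alpha(T^*T+\alpha)^{-1}(x_n-x)+(T^*T+\alpha)^{-1}T^*(y_\delta-Tx),$$

and the last term has norm at most $\delta/(2\alpha^{1/2})$. We decompose $x_{n+1}-x=\Pi z_n-x$ by Lemma 3.3 and apply Lemma 3.4. If $\beta$ is fixed sufficiently small, this gives

$$\|z_{n+1}-x\|\le\tfrac12\|z_n-x\|+c\Lambda.$$

As $\|z_0-x\|\le\|x\|+c\Lambda$, it follows that $\|z_n-x\|\le2^{-n}\|x\|+c\Lambda$. Finally, Lemma 3.3 gives $\|x_{n+1}-x\|\le c(\|z_n-x\|+\Lambda)$. ■

From now on $\alpha$ is chosen as in Theorem 3.5, and $x_h^\delta$ denotes the iterate with $n=\lceil\log_2(1/\delta)\rceil$.

## 4. CONDITIONS FOR THE RATE $O(\delta^{s/(s+a)})$

By (3.4) and Theorem 3.5, only the term $\tau_h(x)$ can prevent the classical rate when $k+1\ge s$. We first control it by a geometric condition.

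**DEFINITION 4.1.** Let $0<r_0\le1/2$. We call $x\in C$ *$(\theta,r_0)$-thick* if

$$|I(x)\cap(t+[-r,r]^d)|\ge\theta r^d\quad\text{for almost all }t\in I(x)\text{ and all }0<r\le r_0.$$

This holds for suitable $\theta$ and $r_0$ if, for example, $I(x)$ is a finite union of Lipschitz domains.

**THEOREM 4.2.** *Let (2.1) hold, and let $0<b\le\infty$, $0<s\le k+1$, and $h\sim\delta^{1/(s+a)}$. Then*

$$\|x_h^\delta-x\|\le c\delta^{s/(s+a)}$$

*for all $(\theta,r_0)$-thick $x\in M_s$ and all data with $\|Tx-y_\delta\|\le\delta$. If (2.2) holds, no method has a better worst-case order on this class.*

*Proof.* We may assume that $h\le r_0$. We show that $\tau_h(x)\le ch^s$.

For $s\le1$ we use $[x-\bar x]_Q\le[x-\Phi(\bar\xi)]_Q\le[\xi-\bar\xi]_Q$ and apply (3.4) with degree $0$.

Let $s>1$. By Definition 4.1, a thin cube meets $I(x)$ in a null set. Since $x\in H^1$ and $\nabla x=1_{I(x)}\nabla\xi$, the function $x$ is constant on such a cube. Thus $\tau_h(x)=0$.

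The estimate now follows from Theorem 3.5 and (3.4). Its optimality follows from Proposition 2.2(b) and (2.3). ■

*Remark 4.3.* Let $s>1+d/2$, so that $H^s\subset C^1$. If $\nabla\xi\ne0$ wherever $\xi\in\{0,b\}$, then $I(\xi)$ has a $C^1$-boundary, and $P_C\xi$ is $(1/2,r_0)$-thick for some $r_0$. These $\xi$ form an open subset of $H^s$, which is dense by smooth approximation and Sard's theorem. In this sense the classical rate is generic, with a constant depending on $\xi$. In Example 2.3, Theorem 4.2 gives $O(\delta^\gamma)$ for any $\gamma<1$ if $k$ is large enough.

In the rest of the paper $b=\infty$, and no thickness is assumed. We put

$$\psi_s(h)=\begin{cases}h^s&\text{if }s<5/2,\\ h^{5/2}(\log(1/h))^{1/2}&\text{if }s=5/2,\\ h^{5/2}&\text{if }s>5/2.\end{cases}$$

Let $\xi\in H^s$ and let $v$ be as in (3.3). Let $\pi_Q\in\mathcal P_2$ be such that all derivatives of $v-\pi_Q$ of order at most two have mean zero on $Q^*$. We use Euclidean norms for arrays of derivatives. Poincaré's inequality gives

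$$h^j[\nabla^j(v-\pi_Q)]_{Q^*}\le ch^3[\nabla^3v]_{Q^*},\qquad j=0,1,2.\tag{4.1}$$

With $\varepsilon_Q=[\xi-\pi_Q]_{Q^*}$ it follows that

$$h^d\sum_Q\varepsilon_Q^2\le ch^{2\min\{s,3\}}\|\xi\|_s^2.\tag{4.2}$$

We call $p\in\mathcal P_2$ *degenerate on $Q$* if $p$ is positive somewhere in $Q'$ and $\mu(\{p>0\}\cap Q^*)<3/4$. Let $B_Q$ be the supremum of $[\pi_Q-r]_\infty$ over all $r\in\mathbb R$ for which $\pi_Q-r$ is degenerate on $Q$. If there is no such $r$, let $B_Q=0$.

Degeneracy can occur only where the gradient is small compared with the second derivatives. The next lemma exploits this, and it is the source of the exponent $5/2$.

**LEMMA 4.4.** *For all $s>0$ and $\xi\in H^s$,*

$$h^d\sum_QB_Q^2\le c\,\psi_s(h)^2\|\xi\|_s^2.$$

*Proof. Step 1.* Let $p=\pi_Q-r$ be degenerate, and put $\kappa=h^2|\nabla^2\pi_Q|$. Choose $t_0\in Q'$ with $p(t_0)>0$, and let $\zeta=h\nabla p(t_0)$. For $w\in[-1,1]^d$ we have $t_0+hw\in Q^*$ and

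$$p(t_0+hw)\ge p(t_0)+\zeta\cdot w-d\kappa/2.$$

The set of these $w$ with $\zeta\cdot w\ge0$ has measure at least $2^{d-1}\ge1$. Degeneracy therefore forces $p(t_0)\le d\kappa/2$.

If $\zeta\ne0$, the set of $w$ with $\zeta\cdot w\ge d\kappa/2$ has measure at least $1-c\kappa/|\zeta|$. Since $p(t_0+hw)>0$ there, degeneracy also forces $|\zeta|\le c\kappa$. Consequently, with a constant $c_2=c_2(d)$,

$$|p|\le c_2\kappa\quad\text{and}\quad h|\nabla\pi_Q|\le c_2\kappa\quad\text{on }Q^*.\tag{4.3}$$

*Step 2.* Let

$$Z=\{t\in\mathbb T^d:|\nabla v|\le(2c_2+1)h|\nabla^2v|\},\qquad V=h|\nabla(v-\pi_Q)|+h^2|\nabla^2(v-\pi_Q)|.$$

At a point of $Q$ with $V\le\kappa/2$ we have $h^2|\nabla^2v|\ge\kappa/2$ and $h|\nabla v|\le(c_2+\frac12)\kappa$. Such a point belongs to $Z$. Hence $\kappa\le2V+2h^21_Z|\nabla^2v|$ throughout $Q$. By (4.1) and (4.3),

$$\Big(h^d\sum_QB_Q^2\Big)^{1/2}\le ch^3\|v\|_3+ch^2\|1_Z\nabla^2v\|.\tag{4.4}$$

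By (3.3), the first term on the right is at most $c\psi_s(h)\|\xi\|_s$.

*Step 3.* Put $\eta=(2c_2+1)dh$. At each point of $Z$ there are indices $i,i'$ with $|\partial_{i'}\partial_iv|\ge|\nabla^2v|/d$, and then $|\partial_iv|\le\eta|\partial_{i'}\partial_iv|$. It therefore suffices to estimate the finitely many integrals

$$A=\int_{\{|w|\le\eta|g|\}}g^2\,dt,\qquad w=\partial_iv,\quad g=\partial_{i'}w.$$

We first work on one closed line in the direction $i'$. By periodicity, $g$ has a zero on this line. Let $J$ be a component of $\{g\ne0\}$, let $r_J$ be its left endpoint, and let $m_J=|g(t_J)|$ be the maximum of $|g|$ on $J$. Since $w$ is monotone on $J$,

$$\int_{J\cap\{|w|\le\eta|g|\}}g^2\le m_J\int_{J\cap\{|w|\le\eta m_J\}}|w'|\le2\eta m_J^2.\tag{4.5}$$

Write $v=\sum_jv_j$, where $v_j$ contains the frequencies with $2^j\le\langle l\rangle<2^{j+1}$, and put $g_j=\partial_{i'}\partial_iv_j$. The elementary inequality $(u_1-u_2)^2\le2\big|u_1|u_1|-u_2|u_2|\big|$ gives

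$$|g_j(t_J)-g_j(r_J)|^2\le4\int_J|g_jg_j'|.$$

Since $g(r_J)=0$, the triangle inequality in $\ell^2$ yields

$$\Big(\sum_Jm_J^2\Big)^{1/2}\le2\sum_j\Big(\int_0^1|g_jg_j'|\Big)^{1/2}.$$

We insert this into (4.5) and integrate over the remaining variables. The inequalities of Minkowski and Cauchy–Schwarz give

$$h^2A^{1/2}\le ch^{5/2}\sum_j\big(\|g_j\|\,\|\partial_{i'}g_j\|\big)^{1/2}\le ch^{5/2}\sum_{1\le2^j\le1/h}2^{5j/2}\|v_j\|\le c\psi_s(h)\|\xi\|_s.$$

Together with (4.4) this proves the lemma. ■

**THEOREM 4.5.** *Let (2.1) hold, and let $b=\infty$ and $s>0$. For all $x\in M_s$ and all data with $\|Tx-y_\delta\|\le\delta$,*

$$\|x_h^\delta-x\|\le c\big(\delta h^{-a}+\psi_s(h)\big).$$

*In particular, for $s<5/2$ the choice $h\sim\delta^{1/(s+a)}$ gives the rate $O(\delta^{s/(s+a)})$ uniformly on $M_s$.*

*Proof.* Let $x=\xi_+$ with $\|\xi\|_s\le\rho$, let $Q$ be thin, and put $p=\pi_Q-2\varepsilon_Q$. Within $Q^*$,

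$$\{p>0\}\subset\{\xi>0\}\cup\{|\xi-\pi_Q|>2\varepsilon_Q\}.$$

By Chebyshev's inequality, this set has measure less than $\theta+1/4\le3/4$. Hence $p$ is either nonpositive on $Q'$ or degenerate. In both cases $p_+\le B_Q$ on $Q$, so that

$$[x-\bar x]_Q\le[x]_Q\le B_Q+3\varepsilon_Q.$$

Lemma 4.4 and (4.2) now give $\tau_h(x)\le c\psi_s(h)$. Since $k\ge2$, (3.4) gives the same bound for $E_h(\xi)$, and Theorem 3.5 applies. ■

*Remark 4.6.* The mesh size can be chosen without knowing $s$, $\rho$, or whether $x$ is thick, by Lepskii's balancing principle (cf. [14]). Among the dyadic $h\in[\delta^{1/a},1/8]$, let $\hat h$ be the largest one such that

$$\|x^\delta_h-x^\delta_{h'}\|\le4c_0\delta(h')^{-a}$$

for all smaller $h'$ in this range.

Let $\Psi(h)=\delta\rho+ch^s$ in the situation of Theorem 4.2, and $\Psi(h)=\delta\rho+c\psi_s(h)$ in that of Theorem 4.5. Let $h_*$ be the largest $h$ in the range with $\Psi(h)\le\delta h^{-a}$. Theorem 3.5 gives $\|x_h^\delta-x\|\le2c_0\delta h^{-a}$ for $h\le h_*$. Therefore $\hat h\ge h_*$ and $\|x^\delta_{\hat h}-x\|\le6c_0\delta h_*^{-a}$. This is the order obtained in those theorems with the best a priori choice of $h$.

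## 5. THE BEST POSSIBLE RATES ON THE NONNEGATIVE CONE

We can now determine the exact order of the best worst-case error.

**THEOREM 5.1.** *Let $C$ be the nonnegative cone in $L^2(\mathbb T^d)$, let (2.1) and (2.2) hold, and put $L=\log(1/\delta)$. For all $d\ge1$ and $a,s>0$,*

$$e(\delta,M_s)\sim\omega(\delta,M_s)\sim\begin{cases}
\delta^{s/(s+a)}&\text{if }s\le a\text{ or }s<5/2,&\text{(i)}\\
\delta^{5/(5+2a)}L^{a/(5+2a)}&\text{if }a<s=5/2,&\text{(ii)}\\
\delta^{5/(5+2a)}&\text{if }a<5/2<s,&\text{(iii)}\\
\delta^{1/2}L^{-1/4}&\text{if }a=5/2<s,&\text{(iv)}\\
\delta^{1/2}&\text{if }5/2<a<s.&\text{(v)}
\end{cases}$$

*If $\min\{a,s\}<5/2$, this order is attained by the method (3.2) with $h^a\psi_s(h)\sim\delta$.*

*Proof.* By (2.3), each bound may be proved for either $e$ or $\omega$.

*Upper bounds, except in (iv).* If $\min\{a,s\}<5/2$, we apply Theorem 4.5 with $h^a\psi_s(h)\sim\delta$. The remaining part of (i), and (v), follow from Proposition 2.2(a).

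*Upper bound in (iv).* We may assume that $s\le3$. Let $f=\xi_+-\tilde\xi_+$, where $\|\xi\|_s,\|\tilde\xi\|_s\le\rho$ and $\|Tf\|\le\delta$. Quantities belonging to $\tilde\xi$ carry a tilde. For a given mesh size $h$ put

$$f_Q=(\pi_Q)_+-(\tilde\pi_Q)_+,\qquad D_Q=[f_Q]_{Q^*}\le[f]_{Q^*}+\varepsilon_Q+\tilde\varepsilon_Q.$$

We claim that there is a $g_Q\in\mathcal P_2$ with

$$f_Q^2\le f_Qg_Q\ \text{ on }Q',\qquad[g_Q]_\infty\le2c_1D_Q+B_Q+\tilde B_Q.\tag{5.1}$$

If $[\pi_Q-\tilde\pi_Q]_\infty\le c_1D_Q$, take $g_Q=\pi_Q-\tilde\pi_Q$. Otherwise there are three possibilities for $\pi_Q$:

- It is nonpositive on $Q'$. Then we replace it by $0$, which does not change $f_Q$ on $Q'$.
- It is degenerate. Then $[\pi_Q]_\infty\le B_Q$.
- It satisfies $\mu(\{\pi_Q>0\}\cap Q^*)\ge3/4$. Then $[\pi_Q]_\infty\le c_1D_Q$, by Lemma 3.2(b) applied to the original pair.

The same holds for $\tilde\pi_Q$. The difference of the two resulting polynomials satisfies (5.1).

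Let $(\chi_Q)$ be a nonnegative smooth partition of unity, obtained by scaling and translating one function, with $\chi_Q$ supported in $Q'$. Put $g=\sum_Q\chi_Qg_Q$ and $\Gamma^2=h^d\sum_Q[g_Q]_\infty^2$. By (5.1), (4.2), Lemma 4.4, and the equivalence of norms on $\mathcal P_2$,

$$\|g\|+h^3\|g\|_3\le c\Gamma,\qquad\Gamma\le c(\|f\|+h^{5/2}).$$

Since $[f-f_Q]_{Q^*}\le\varepsilon_Q+\tilde\varepsilon_Q$, we also obtain from (5.1) that

$$\|f\|^2\le2\sum_Q\int\chi_Qf_Q^2\,dt+ch^{2s}\le2(f,g)+ch^s\Gamma+ch^{2s}.$$

Let $N_h^2=\sum_l(1+h\langle l\rangle)^{-6}|\hat f(l)|^2$. Then $(f,g)\le cN_h\Gamma$. It follows that $\|f\|^2\le c(N_h+h^s)(\|f\|+h^{5/2})$, and hence

$$\|f\|^2\le c\big(N_h^2+h^{5/2}N_h+h^{s+5/2}\big).\tag{5.2}$$

Summation over all dyadic $h$ gives

$$\sum_hh^5N_h^2\le c\|f\|_{-5/2}^2\le c\delta^2.$$

Fix $\gamma_1,\gamma_2$ with $1/(s+5/2)<\gamma_1<\gamma_2<1/5$. The interval $[\delta^{\gamma_2},\delta^{\gamma_1}]$ contains at least $cL$ dyadic numbers. For one of them, $h^{5/2}N_h\le c\delta L^{-1/2}$. For this $h$ the other two terms in (5.2) are at most $c\delta^{2-5\gamma_2}$ and $c\delta^{\gamma_1(s+5/2)}$, and both exponents exceed $1$. Thus $\|f\|^2\le c\delta L^{-1/2}$.

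*Lower bounds.* Case (i) is Proposition 2.2(b). In the other cases we compare two parabolic caps of equal mass. For $r\in\mathbb R$ let

$$\phi_1(r)=1-r^2,\qquad\phi_2(r)=2-8r^2,\qquad\phi=(\phi_1)_+-(\phi_2)_+.$$

The function $\phi$ is even, nonzero, supported in $[-1,1]$, and has integral zero. Its Fourier transform therefore satisfies $|\hat\phi(\zeta)|\le c\zeta^2$.

Let $K\ge0$ be smooth, supported in $(-1/4,1/4)$, and equal to a constant $K_0$ on $[-h,h]$. For $|t_1|\le1/2$ define

$$\xi_i(t)=K(t_1)\,h^2\phi_i(t_1/h),\qquad i=1,2.$$

Then $f=(\xi_1)_+-(\xi_2)_+=K_0h^2\phi(t_1/h)$, so that $\|f\|\sim K_0h^{5/2}$. The nonzero Fourier coefficients of $f$ are of the form $K_0h^3\hat\phi(hl_1)$, whence

$$\|f\|_{-a}^2\le cK_0^2h^{10}\sum_{1\le l_1\le1/h}l_1^{4-2a}+h^{2a}\|f\|^2.$$

By (2.2),

$$\|Tf\|\le cK_0\begin{cases}h^{5/2+a}&\text{if }a<5/2,\\ h^5(\log(1/h))^{1/2}&\text{if }a=5/2,\\ h^5&\text{if }a>5/2.\end{cases}\tag{5.3}$$

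Fix a smooth $\chi\ge0$ with support in $(-1/4,1/4)$ and $\chi=1$ on $[-1/8,1/8]$. In (iii)–(v) take $K=K_0\chi$. The polynomials $h^2\phi_i(t_1/h)$ have bounded coefficients, so $\|\xi_i\|_s\le\rho$ for a small $K_0$ independent of $h$. Choose $h$ as large as possible such that the right-hand side of (5.3) is at most $\delta$. This gives the three lower bounds.

In (ii) let $h=2^{-J-2}$ and

$$K(r)=c_3J^{-1/2}\sum_{j=0}^{J-1}\chi(2^jr),$$

so that $K_0=c_3J^{1/2}$. By scaling, the functions $w_j(t)=\chi(2^jt_1)h^2\phi_i(t_1/h)$ satisfy $\|w_j\|_2\le c2^{-j/2}$ and $\|w_j\|_3\le c2^{j/2}$. For $j\le j'$ it follows that

$$|(w_j,w_{j'})_{H^{5/2}}|\le\|w_j\|_3\|w_{j'}\|_2\le c2^{(j-j')/2}.$$

Hence $\|\sum_jw_j\|_{5/2}^2\le cJ$, and $\|\xi_i\|_{5/2}\le\rho$ for a small $c_3$ independent of $J$. Now (5.3) permits a choice of $h$ with $J^{1/2}h^{5/2+a}\sim\delta$. For this $h$,

$$\|f\|\sim J^{1/2}h^{5/2}\sim\delta^{5/(5+2a)}L^{a/(5+2a)}.\qquad■$$

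Thus increasing $s$ further brings no gain in the worst case once $s>\max\{a,5/2\}$. By Theorem 4.2, this saturation disappears on every class of uniformly thick solutions.

We close with two consequences. The first does not involve an operator. The second settles, in the present setting, what the condition $x\in R(P_CT^*T)$ of [16] can achieve.

**COROLLARY 5.2.** (a) *Let $a,s>0$. The inequality*

$$\|\xi_+-\tilde\xi_+\|\le c\,\|\xi_+-\tilde\xi_+\|_{-a}^{s/(s+a)}\big(\|\xi\|_s+\|\tilde\xi\|_s\big)^{a/(s+a)}$$

*holds for all $\xi,\tilde\xi\in H^s(\mathbb T^d)$ if and only if $s\le a$ or $s<5/2$.*

(b) *Let $T$ be a convolution operator on $\mathbb T^d$ satisfying (2.1) and (2.2). A method with worst-case error $O(\delta^{2/3})$ on $\{(T^*Tw)_+:\|w\|\le1\}$ exists if and only if $a<5/4$. In that case (3.2) is such a method.*

*Proof.* (a) Apply Theorem 5.1 to the embedding of $L^2$ into $H^{-a}$ and use positive homogeneity. In each of the cases (ii)–(v), the quotient $\omega(\delta,M_s)/\delta^{s/(s+a)}$ is unbounded as $\delta\to0$.

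(b) The set in question lies between two sets $M_{2a}$ with different radii. For $s=2a$, case (i) of Theorem 5.1 occurs exactly when $a<5/4$. ■

All results above concern attainable right-hand sides, constant pointwise bounds, and periodic source functions. We make no claim for general closed convex sets, and Theorem 5.1 has been proved only for the nonnegative cone.
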